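# How Many Subjects Are Needed for Model Detection in Additive Models with Longitudinal Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of zero, linear and nonlinear components in an additive model when the number $n$ of subjects is fixed and only the number of visits grows. The $d$ covariates follow differentiable Gaussian trajectories of finite smoothness, the error covariance has bounded norm, and at most $s$ components are nonlinear. For a fixed regression function and almost every design, the global minimizer of a two-fold SCAD criterion finds the true structure and estimates derivatives at the univariate minimax rate, provided the trajectories pass at least $\max(s+1,3)$ times through each covariate value. For circular covariates that each subject traverses once, $n\ge\max(s,3)$ is enough, whatever the number of linear and zero components. For $s\ge3$ this count is exact: if $n<s$ and the trajectories are sufficiently smooth with nearly uniform speeds, any $n+1$ covariates reproduce every smooth mean. In the same circular design, the exact number of subjects that guarantees detection of all such regression functions simultaneously is $\min(2s,d)$, when this is at least three.

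## Keywords

Additive Model, Model Detection, Concurvity, Identifiability, SCAD Penalty

## 1. Introduction

Many longitudinal studies follow a few subjects very closely. An additive model for such data is

$$Y_{ij}=\mu_i+\sum_{l=1}^d m_l\big(X_{il}(t_j)\big)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N, \tag{1}$$

where $X_{il}$ is the trajectory of covariate $l$ for subject $i$. Model detection asks which $m_l$ are zero, which are linear and which are nonlinear. When the trajectories are smooth, all design points lie on $n$ curves, however large $N$ is. It is then unclear whether the components can be told apart at all.

Model detection has been studied mainly with many independent subjects. [1] and [2] treated independent observations. [3] and [4] selected variables for correlated data. Wu and Xue [5], our starting point, used two SCAD penalties to find zero and linear components from longitudinal data. They let $n\to\infty$ and assume a joint covariate density bounded below, which separates the components by an inequality of Stone [6]. [7] considered continuous-time processes over a growing horizon. For densely sampled trajectories on a fixed horizon, [8] proved selection consistency in additive differential equations, but assumed the required eigenvalue bound (their Assumption 4). None of these results says how many subjects are needed.

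For Gaussian trajectories satisfying condition (A1) below, we make three contributions.

1) We prove a replacement for Stone's inequality. Its only condition on the realized design is a count of passes through each covariate value, and only nonlinear components enter the count.

2) Under this condition, and for errors with bounded covariance norm, we show that the global two-fold SCAD estimator equals the oracle estimator with probability tending to one.

3) For circular covariates traversed once, we find the exact thresholds, whenever they are at least three. They are $s$ subjects for a regression function fixed in advance, and $\min(2s,d)$ for all regression functions at once. The second parallels the uniqueness condition for sparse vectors [9].

Two observations give the exact counts. In the Sobolev space of order $1/2$, the speeds of the trajectories cancel and only the number of passes remains. In the critical case $n=s$, a negative Lyapunov exponent gives stability at orders slightly above $1/2$.

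Both rest on a comparison of the design with a tree. The closest published results that we know are the restricted spectral gaps of [10] and [11] for groups of matrices with algebraic entries. Our proof of the comparison borrows from random signings of graphs with few short cycles [12] [13], and from the inequalities of Haagerup and Buchholz [14] [15]. The sign of the exponent comes from the invariance principle of [16].

Section 2 presents the procedure and the theorems, Section 3 gives examples, and Section 4 concludes. All proofs are in the **Appendix**.

## 2. Methodology and Asymptotic Properties

### 2.1. Trajectory Designs and Two-Fold Penalization

Let $t_j=j/N$, with $n$ and $d$ fixed and $N\to\infty$. We consider two designs.

In the **interval design**, time runs over $[0,1]$ and the trajectories are real valued. The components are defined on $\mathcal X=[0,1]$, and we use the visits at which all covariates lie in $\mathcal X$. Put $\mathcal Df=f''$.

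In the **cyclic design**, time and covariates lie on the circle $\mathcal X=\mathbb R/\mathbb Z$, and $X_{il}(t)=t+G_{il}(t)$ with $G_{il}$ periodic. All statements are made on the event that every $X_{il}'$ is positive, so each subject traverses each covariate once. Put $\Delta=\max_{i,l,t}|\log X'_{il}(t)|$ and $\mathcal Df=f''+4\pi^2f$.

All components are centered by $\int_{\mathcal X}f=0$. The *linear* ones form the null space $\mathcal L$ of $\mathcal D$. On the circle they are the linear functions of $(\cos2\pi x,\sin2\pi x)$. We write $\|\cdot\|_\beta$ for the norm of the Sobolev space $H^\beta$, so $\|\cdot\|_0$ is the $L^2$ norm.

Let $\mathcal G_K$ consist of the centered splines of degree $r$ on $K$ equal intervals or, on the circle, the centered trigonometric polynomials of degree at most $K$. We minimize

$$\frac1N\sum_{i,j}\Big\{Y_{ij}-\mu_i-\sum_lf_l(X_{il}(t_j))\Big\}^2+\sum_lp_{\lambda_1}(\|f_l\|_0)+\sum_lp_{\lambda_2}(\|\mathcal Df_l\|_0) \tag{2}$$

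over $\mu\in\mathbb R^n$ and $f_l\in\mathcal G_K$. Here $p_\lambda$ is the SCAD penalty [17] with a fixed parameter $a>2$. The two penalties are those of [2] [5]. We use least squares because the weight matrix of the quadratic inference function in [5] has rank at most $n$.

### 2.2. Asymptotic Properties

We need the following conditions.

(A1) The $\mathbb R^{nd}$-valued process $(X_{il})$, or $(G_{il})$ in the cyclic design, is Gaussian with arbitrary mean. Its paths are in $C^{1+\alpha}$ for some $\alpha\in(0,1)$. Its Cameron–Martin space contains all $C^q$ functions, for some integer $q\ge2$.

(A2) The $m_l$ are centered and belong to $C^r(\mathcal X)$ for an integer $r\ge2$. At most $s$ of them are nonlinear.

(A3) Given the trajectories, the errors have mean zero, and the operator norm of their covariance matrix is bounded in $N$.

In the interval design, a *pass* of covariate $l$ through $x\in[0,1]$ is a pair $(i,t)$, $0<t<1$, at which $X_{il}(t)=x$, the other covariates lie in $(0,1)$, and all $d$ velocities are nonzero. We call the design **$s$-rich** if every covariate has at least $\max(s+1,3)$ passes through every $x\in[0,1]$. In the cyclic design every value has $n$ passes, and we call the design **$s$-rich** if $n\ge\max(s,3)$.

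**Theorem 1.** Assume (A1), and fix finite-dimensional spaces $V_1,\dots,V_d$ of centered $C^1$ functions. For almost every $s$-rich design there are $\beta_0\in(1/2,1)$ and a finite union $E$ of subject-time intervals, on which the covariates lie in $\mathcal X$ and have nonzero velocities, with the following property. For every $\beta\in(1/2,\beta_0]$ there is $C$ such that

$$\sum_{l=1}^d\|f_l\|_\beta\le C\|F\|_{H^\beta(E)},\qquad F(i,t)=\mu_i+\sum_lf_l(X_{il}(t)), \tag{3}$$

for all $\mu$ and all centered $f_l\in H^\beta$ with $f_l\in V_l$ for all but at most $s$ indices. In the cyclic design $E$ consists of all $n$ time circles.

Beyond richness, no restriction is placed on the relative speeds of the trajectories or on how close they are to one another.

The *oracle estimator* is the least squares fit with $f_l=0$, $f_l\in\mathcal L$ or $f_l\in\mathcal G_K$, according to the true type of $m_l$.

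**Theorem 2.** Assume (A1)–(A3). Let $K\asymp N^{1/(2r+1)}$, $\lambda_1=\lambda$ and $\lambda_2=\sqrt{d+1}\,\lambda$, where $K\lambda\to0$ and $K^r\lambda\to\infty$. For almost every $s$-rich design, the following hold conditionally on the design.

a) With probability tending to one, the components $\hat m_l$ of the global minimizer of (2) are unique, equal the oracle estimator, and have the correct types.

b) $\|\hat m_l-m_l\|_\gamma=O_p\big(N^{-(r-\gamma)/(2r+1)}\big)$ for every $\gamma\in(1/2,1]$.

c) In the cyclic design with $n>s$ and $\Delta\le c_0$, part b) also holds for $\gamma=0$. Here $c_0>0$ depends only on $n$ and $d$.

The exceptional null set may depend on $(m_l)$. Among $\min(2s,d)$-rich designs, one null set serves for all $(m_l)$ satisfying (A2).

For $\gamma=1$, part b) gives the optimal rate for the derivative of a single regression function [18]. We now show that fewer subjects do not suffice.

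**Theorem 3.** Assume (A1) in the cyclic design. Almost surely the following holds. Let $S$ be any set of more than $n$ covariates. Let $\beta\in(1/2,1)$, or let $\beta$ be a positive integer such that the trajectories are $C^\beta$. If $(\beta-1/2)\Delta\le c_0$, then

$$\big(\mu,(f_l)_{l\in S}\big)\mapsto\Big(\mu_i+\sum_{l\in S}f_l\circ X_{il}\Big)_{i\le n}$$

maps $\mathbb R^n\times(H^\beta)^S$ onto $(H^\beta)^n$ and has an infinite-dimensional kernel.

For almost every cyclic design the theorem applies with some $\beta>1/2$, hence with continuous components. If the trajectories are $C^{r+1}$, it applies with $\beta=r+1$ on the event $\Delta\le c_0/(r+1)$. This event has positive probability, because (A1) gives full support in $C^1$. On it there are two consequences within the class (A2).

If $n<s\le d$, every mean with $C^{r+1}$ components is reproduced exactly by *any* $n+1$ covariates, in infinitely many ways. Thus the components are not identifiable given the design. When $d\ge n+2$, any chosen nonlinear component can even be replaced by zero.

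If $n<\min(2s,d)$, take a nonconstant kernel element on $n+1$ covariates and split it into two groups of at most $s$ components. This gives two models with different structures and the same law of the data. Hence neither count in Theorem 2 can be lowered for the cyclic design when it is at least three.

## 3. Examples

Independent Matérn trajectories with smoothness above one satisfy (A1), as do their periodic versions. By conditioning, Theorems 1–3 also cover any $C^{1+\alpha}$ process, Gaussian or not, plus an arbitrarily small independent Matérn term. Condition (A3) covers AR(1) errors in the visit index. An exchangeable random effect is absorbed by $\mu_i$.

The regression function simulated in [5] has two nonlinear, three linear and five zero components. Under an interval design, three passes through each value suffice to detect this structure.

In a cyclic design with $d=100$ and $s=3$, three subjects suffice for a fixed regression function, and two do not suffice in general. Six suffice for all regression functions at once, and five do not suffice in general.

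## 4. Concluding Remark

In the cyclic design, each nonlinear component costs one subject and the other components cost none. Some questions remain. We have not decided the case $n=s=2$, or whether $s$ passes suffice in the interval design. The optimal $L^2$ rate is proved only under Theorem 2 c). The constants depend on the design and are not explicit, and we do not address the computation of the global minimizer. Analytic Gaussian trajectories are excluded by (A1), and general subject-specific random curves by (A3).

## References

[1] Zhang, H.H., Cheng, G. and Liu, Y. (2011) Linear or Nonlinear? Automatic Structure Discovery for Partially Linear Models. *Journal of the American Statistical Association*, **106**, 1099-1112.

[2] Lian, H. (2012) Shrinkage Estimation for Identification of Linear Components in Additive Models. *Statistics and Probability Letters*, **82**, 225-231.

[3] Xue, L., Qu, A. and Zhou, J. (2010) Consistent Model Selection for Marginal Generalized Additive Model for Correlated Data. *Journal of the American Statistical Association*, **105**, 1518-1530.

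[4] Wang, L., Xue, L., Qu, A. and Liang, H. (2014) Estimation and Model Selection in Generalized Additive Partial Linear Models for Correlated Data with Diverging Number of Covariates. *The Annals of Statistics*, **42**, 592-624.

[5] Wu, J. and Xue, L.G. (2014) Model Detection for Additive Models with Longitudinal Data. *Open Journal of Statistics*, **4**, 868-878.

[6] Stone, C.J. (1985) Additive Regression and Other Nonparametric Models. *The Annals of Statistics*, **13**, 689-705.

[7] Debbarh, M. and Maillot, B. (2007) Additive Regression Model for Continuous Time Processes. arXiv:0706.1154.

[8] Chen, S., Shojaie, A. and Witten, D.M. (2017) Network Reconstruction from High-Dimensional Ordinary Differential Equations. *Journal of the American Statistical Association*, **112**, 1697-1707.

[9] Donoho, D.L. and Elad, M. (2003) Optimally Sparse Representation in General (Nonorthogonal) Dictionaries via $\ell^1$ Minimization. *Proceedings of the National Academy of Sciences*, **100**, 2197-2202.

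[10] Bourgain, J. and Yehudayoff, A. (2013) Expansion in $SL_2(\mathbb R)$ and Monotone Expanders. *Geometric and Functional Analysis*, **23**, 1-41.

[11] Boutonnet, R., Ioana, A. and Salehi Golsefidy, A. (2017) Local Spectral Gap in Simple Lie Groups and Applications. *Inventiones Mathematicae*, **208**, 715-802.

[12] Bilu, Y. and Linial, N. (2006) Lifts, Discrepancy and Nearly Optimal Spectral Gap. *Combinatorica*, **26**, 495-519.

[13] Mohanty, S., O'Donnell, R. and Paredes, P. (2020) Explicit Near-Ramanujan Graphs of Every Degree. *Proceedings of STOC 2020*, 510-523.

[14] Haagerup, U. (1979) An Example of a Non Nuclear C\*-Algebra Which Has the Metric Approximation Property. *Inventiones Mathematicae*, **50**, 279-293.

[15] Buchholz, A. (1999) Norm of Convolution by Operator-Valued Functions on Free Groups. *Proceedings of the American Mathematical Society*, **127**, 1671-1682.

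[16] Avila, A. and Viana, M. (2010) Extremal Lyapunov Exponents: An Invariance Principle and Applications. *Inventiones Mathematicae*, **181**, 115-178.

[17] Fan, J. and Li, R. (2001) Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties. *Journal of the American Statistical Association*, **96**, 1348-1360.

[18] Stone, C.J. (1982) Optimal Global Rates of Convergence for Nonparametric Regression. *The Annals of Statistics*, **10**, 1040-1053.

[19] Tropp, J.A. (2015) An Introduction to Matrix Concentration Inequalities. *Foundations and Trends in Machine Learning*, **8**, 1-230.

[20] DeVore, R.A. and Lorentz, G.G. (1993) Constructive Approximation. Springer, Berlin.

## Appendix: Proofs of Theorems

Positive constants $C$ and $c$ may change from line to line. By the closed graph theorem, (A1) bounds the Cameron–Martin norm by $C\|\cdot\|_{C^q}$. Hence, for every continuous linear functional $\ell$ of the process,

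$$|\ell(h)|\le C\|h\|_{C^q}\,\mathrm{sd}(\ell). \tag{4}$$

Lemmas 1–3 concern circle maps $g_b(x)=\pm x+G_b(x)$, $b=1,\dots,p$, with $G$ as in (A1), on the event that all are diffeomorphisms. It suffices to fix $L$ and work on the event $\Omega_L$ that the derivatives of all $g_b^{\pm1}$ have $C^\alpha$ norm at most $L$.

The free group $\Gamma$ on $p$ letters acts on the right by $xb=g_b(x)$. Words are reduced, and $|w|$ denotes length. Pairwise commuting nontrivial words lie in one cyclic subgroup and share an axis in the Cayley tree. The axis of $uwu^{-1}$ passes within $|w|$ of $u$, and through $u$ if $w$ is cyclically reduced.

Let $P(k,\eta)$ be the property that, for every $x$, the words of length at most $k$ which move $x$ by at most $\eta$ commute pairwise. Put $\delta_k^{-1}=10\lceil\exp\exp(k^{2/3})\rceil$.

**Lemma 1.** Almost surely $P(3k,2\sqrt{\delta_k})$ holds for all large $k$. In particular, every stabilizer is cyclic.

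**Proof.** Let $k$ be large. Consider a point $x$ and noncommuting words $v,w$ of length at most $2k$. Let $W$ be the set of their prefixes, so $|W|\le4k+1$.

*A gap in the distances is unlikely.* Let $\epsilon\le e^{-k^2}$ and $\epsilon'=\epsilon^{8qk}$. Suppose $v,w$ move $x$ by at most $\epsilon'$, and no distance between points of $xW$ lies in $(\epsilon',\epsilon]$. Identify prefixes whose points are within $\epsilon'$. Draw a $b$-edge from the class of $u$ to that of $ub$ whenever $u,ub\in W$, identifying repeated edges. Since $L\epsilon'\le\epsilon$, each class has at most one outgoing $b$-edge. The graph is connected and carries the noncommuting loops $v,w$. So if it has $m$ vertices, it has at least $m+1$ edges, and $m+1\le4k$.

Round one point from each class to a grid of mesh $\epsilon'$. The resulting points $y_j$ are $\epsilon/2$-separated, and each edge imposes a condition $\mathrm{dist}(g_b(y_j),y_{j'})\le C\epsilon'$. By (4), applied to sums of disjoint bumps, the variables $G_b(y_j)$ have covariance at least $c\epsilon^{2q}I$. A union bound over graphs and grid points shows that such $x,v,w$ exist with probability at most

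$$e^{Ck\log k}\max_{m<4k}(\epsilon')^{-m}(\epsilon'\epsilon^{-q})^{m+1}\le\epsilon .$$

For small $\eta$, set $\epsilon_0=\eta^2$ and $\epsilon_{j+1}=\epsilon_j^{8qk}$. Outside an event of probability $2\eta^2$ we obtain:

(∗) If $v,w$ move $x$ by at most $\epsilon_M$, then each interval $(\epsilon_{j+1},\epsilon_j]$, $j<M$, contains a distance between points of $xW$.

Taking $M>(4k+1)^2$ shows that, for fixed $k$, the probability that $P(2k,\eta)$ fails tends to zero with $\eta$.

*Few scales occur.* Suppose $P(k,\eta)$ holds with $\eta\le e^{-k^4}$. Cover $W$ by a bounded number of balls of radius $k/4$. Up to a factor $L^k$, each distance in $xW$ equals $\mathrm{dist}(yt,y')$, where $y,y'$ correspond to two centers and $|t|\le k/2$. Let $t_0$ minimize this expression. Up to a factor $2L^k$, the expression equals

$$\max\{\mathrm{dist}(yt_0,y'),D(tt_0^{-1})\},\qquad D(z)=\mathrm{dist}(yz,y).$$

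The words $z$ with $|z|\le k$ and $D(z)\le\eta$ are powers of one word, with exponents of modulus at most $k$. List them by increasing $D$. The subgroup generated so far grows at most $1+\log_2k$ times. A listed word in that subgroup is a product of at most $3k^2$ of the generating words and their inverses, as one sees by reducing exponents modulo one nonzero exponent. Its value of $D$ is therefore within a factor $e^{Ck^3}$ of the value at the last growth.

Thus the positive distances at most $\eta^2$ occupy $O(\log k)$ ranges of ratio $e^{Ck^3}$. Each range meets at most two intervals in (∗). Hence (∗) gives $P(2k,\epsilon_M)$ with $M=O(\log k)$.

Finally, take $k_j=2^jk_0$ and $\eta_j=\exp\{-\exp(A+\sqrt{k_j})\}$. For large $k_0$ we have $\sqrt{2k_j}-\sqrt{k_j}\ge C\log^2k_j$. So $P(k_j,\eta_j)$ implies $P(k_{j+1},\eta_{j+1})$ outside probability $2\eta_j^2$. Letting $A\to\infty$ shows that almost surely all these properties hold for some $A$. The lemma follows. □

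A *kernel* $a=(a_w)$ is a finitely supported family of continuous functions on the circle, indexed by $\Gamma$. Its length is the largest $|w|$ with $a_w\ne0$. We regard $a_w(x)$ as a weight on the path from $x$ along $w$. Define

$$U_wf(x)=|d(xw)/dx|^{1/2}f(xw),\qquad\pi(a)=\sum_wa_wU_w,\qquad a[x](u,v)=a_{u^{-1}v}(xu).$$

The $U_w$ are unitary on $L^2$, and $a[x]$ acts on $\ell^2(\Gamma)$. With the natural product and adjoint of kernels, $\pi$ and $a\mapsto a[x]$ are $*$-homomorphisms. Put $\|a\|_*=\sup_x\|a[x]\|$.

A *cut* of a matrix on $\Gamma$, at a vertex $z$, keeps the rows at a given distance from $z$ and the columns at a given distance from $z$. It sets to zero the entries whose geodesic misses $z$. Let $\|a\|_{\rm cut}$ be the supremum of the norms of all cuts of all $a[x]$.

Call a set $Z$ *thin* if, for each $x$, at most $4k+1$ words with $|u|\le k$ satisfy $xu\in Z$.

**Lemma 2.** The following hold, also for bounded measurable coefficients.

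a) $\|a\|_{\rm cut}\le2p\|a\|_*$.

b) A matrix on $\Gamma$ that vanishes beyond distance $k$, and whose cuts have norm at most one, has norm at most $(k+1)^2$.

c) For paths of one fixed length, multiplying the weights by one factor for each step multiplies the norms of cuts by at most the product of the suprema of the factors.

d) If $a$ lives on words of one length $j\le k$ and vanishes on paths avoiding a thin set $Z$, then $\|\pi(a)\|\le Ck^2\|a\|_{\rm cut}$.

**Proof.** For a), split a cut by the first step from $z$ towards the column. Each piece is a submatrix. For b), root the tree at an end and classify pairs by their two distances to the nearest common ancestor. Each class is block diagonal, and its blocks are submatrices of cuts. For c), each factor depends on the row alone or the column alone.

For d), split paths by their first vertex in $Z$, using c). Each piece has the form $\sum_{u,v}U_u^*1_ZA_{uv}U_v$, where the matrix $A(y)$ has norm at most $\|a\|_{\rm cut}$. Apply Cauchy–Schwarz and

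$$\sum_{|v|\le k}\|1_ZU_vf\|^2=\sum_{|v|\le k}\int_{Zv}|f|^2\le(4k+1)\|f\|^2.\quad\square \tag{5}$$

**Lemma 3.** Almost surely, for every kernel $a$, the norm of $\pi(a)$ modulo compact operators is at most $\|a\|_*$. Consequently, if a square matrix of kernels satisfies $a[x]\ge c$ for all $x$, then $\pi(a)\ge c$ modulo compact operators.

**Proof.** The second claim follows from the first, because $*$-homomorphisms of C\*-algebras preserve positivity of matrices.

*Step 1: independent local shifts.* Let $k$ be large, $\delta=\delta_k$, $\sigma=\delta^{q+10}$ and $\nu_k=\delta_k^{-k^2}$. Let $\Pi$ project onto frequencies of modulus in $[\nu_k,\nu_{k+2}]$. The logarithm of its rank is $e^{o(k)}$.

Around each point $c$ of the grid of mesh $\delta$, choose three functions with values in $[0,1]$:

- $\psi_c$, supported within $\delta$ of $c$, with $\sum_c\psi_c=1$;
- a rescaled smooth bump $\varphi_c$, equal to one within $2\delta$ and zero beyond $3\delta$;
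- a $\delta^{-1}$-Lipschitz function $\Psi_c$, equal to one within $3\delta$ and zero beyond $4\delta$.

By (4), the covariance of $G$ dominates that of $(\sum_c\xi_{bc}\varphi_c)_b$, where the $\xi_{bc}$ are independent $N(0,\sigma^4)$. So we may write $G_b=G_b^\circ+\sum_c\xi_{bc}\varphi_c$, with $G^\circ$ independent of $\xi$. The probabilities of $\max|\xi_{bc}|>\sigma$ are summable in $k$.

Call $G^\circ$ *regular* if $\Omega_{2L}$ and $P(3k,\sqrt\delta)$ hold for every $\xi$ with $\max|\xi_{bc}|\le\sigma$. Changing $\xi$ in this range moves $xw$, $|w|\le3k$, by at most $C^k\sigma$. So $G^\circ$ is regular if $\Omega_L$ and $P(3k,2\sqrt\delta)$ hold for one such $\xi$. Condition on a regular $G^\circ$ and on $\max|\xi_{bc}|\le\sigma$. The $\xi_{bc}$ remain independent.

Every interval of length $2\delta$ is thin. Indeed, if it contains $xu$ and $xu'$, then $uu'^{-1}$ moves $x$ by less than $\sqrt\delta$, and a cyclic group has at most $4k+1$ words of length at most $2k$.

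Let $Z$ be the set of points moved by at most $8\delta(2L)^k$ by some nontrivial cyclically reduced word of length at most $k$. It is also thin, because by $P(3k,\sqrt\delta)$ all $u$ with $|u|\le k$ and $xu\in Z$ lie on one axis. Every path of length at most $k$ with two vertices within $8\delta$ of each other meets $Z$.

*Step 2: a recursive bound.* To *freeze* a kernel is to set $\xi=0$ in the arguments of its coefficient functions. All functions frozen below have Lipschitz constant at most $\delta^{-2}$. Freezing therefore changes operator norms and cut norms by at most $C^k\sigma\delta^{-2}\le\delta$.

For $0\le t\le k$, let $\mathcal A_t$ consist of the kernels not depending on $\xi$ that have length at most $k$, cut norm at most one at $\xi=0$, and Lipschitz constants at most $\delta^{-1}e^{tk^2}$. Put $M_t=\sup_{a\in\mathcal A_t}\mathbb E\|\Pi\pi(a)\Pi\|$. We claim that

$$M_t\le e^{o(k)}(1+M_{t+1})^{1/2}, \tag{6}$$

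uniformly in $t<k$ and $G^\circ$. Since $M_k\le C^k$, this gives $M_0\le e^{o(k)}$.

Split $a$ into $O(k)$ pieces by word length and middle letter. Length zero is trivial. After taking an adjoint if necessary and freezing, each other piece is

$$\Phi=\sum_{u,v}U_u^*A_{uv}U_bU_v .$$

Here $b$ is a generator, $u$ and $v$ have fixed lengths at most $k/2$, the word $u^{-1}bv$ is reduced, and $A$ does not depend on $\xi$.

Choose a residue class of grid points modulo 10 uniformly. Select its points independently with probability $1/k$, and let $\theta_c$ indicate selection. Summing over this class, put

$$\zeta_0=10k\sum_c\theta_c\psi_c,\qquad\zeta=1+\sum_c\Big(\frac{1-\theta_c}{1-1/k}-1\Big)\Psi_c .$$

Define $\tilde U_u$ by replacing each factor $U_b$ of $U_u$ by $\zeta U_b$, and each $U_b^*$ by $U_b^*\zeta$. A product of at most $k$ values of $\zeta$ lies in $[0,4]$. Set

$$\tilde\Phi=\sum_{u,v}\tilde U_u^*\zeta_0A_{uv}U_b\tilde U_v=\sum_{c\text{ selected}}\Phi_c ,$$

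where $\Phi_c$ has $10k\psi_c$ in place of $\zeta_0$.

Along a reduced path the new factors are evaluated at distinct vertices. If the vertices are more than $8\delta$ apart, these factors are independent given the class, and their product has mean one. So the kernel of $\Phi-\mathbb E_\theta\tilde\Phi$ vanishes on paths avoiding $Z$. By Lemma 2 c) and d), this operator has norm at most $Ck^3$. It remains to bound $\mathbb E\|\Pi\tilde\Phi\Pi\|$.

Condition on the selection, and on all shifts except the selected $\xi_{bc}$. Since $\zeta$ vanishes on the selected bumps, the $\tilde U_u$ are now fixed. Moreover $\psi_cU_b$ is a fixed operator composed with translation by $\xi_{bc}$. Thus the $\Phi_c$ are independent.

The mean of this translation is a Fourier multiplier bounded by one, and by $\delta^{10}$ above frequency $\sigma^{-3}$. Multiplication by $C^\alpha$ functions and composition with the $g_b^{\pm1}$ are bounded on $H^{\alpha/2}$. By duality, $\tilde U_v$ has norm at most $(C/\delta)^k$ on $H^{-\alpha/2}$. Hence the part of $\tilde U_v\Pi$ below frequency $\sigma^{-3}$ has norm at most

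$$(C/\delta)^k(\sigma^{-3}/\nu_k)^{\alpha/2}\le\delta^{10}.$$

It follows that $\|\sum_c\mathbb E\Phi_c\Pi\|\le1$.

For independent $D\times D$ matrices $Q_c$, symmetrization and the matrix Khintchine inequality ([19], Theorem 4.1.1) give

$$\mathbb E\Big\|\sum(Q_c-\mathbb EQ_c)\Big\|\le C\sqrt{\log2D}\,\Big(\mathbb E\Big\|\sum Q_cQ_c^*\Big\|+\mathbb E\Big\|\sum Q_c^*Q_c\Big\|\Big)^{1/2}.$$

We apply this to $Q_c=\Pi\Phi_c\Pi$. By (5), the map $f\mapsto(1_{\operatorname{supp}\psi_c}U_b\tilde U_vf)_v$ has squared norm at most $Ck$. Since $\sum\psi_c^2\le1$,

$$\sum_c\Phi_c\Phi_c^*\le Ck^3\sum_{u,u'}\tilde U_u^*(AA^*)_{uu'}\tilde U_{u'} .$$

Let $a'$ be the frozen kernel of the last sum. It has length at most $k$ and Lipschitz constants at most $C^k\delta^{-1}e^{tk^2}$.

On the tree, at $\xi=0$, let $B_z$ be the part of $\sum\tilde U_u^*A_{uv}U_bU_v$ whose middle step starts at the vertex $z$. Different $v$ lead to different vertices, so

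$$a'[x]=\sum_zB_zB_z^*=\mathbb E\Big(\sum_z\pm B_z\Big)\Big(\sum_z\pm B_z\Big)^*$$

with independent signs. Lemma 2 b) and c) give $\|\sum\pm B_z\|\le Ck^2$. By Lemma 2 a), $a'/(Ck^4)\in\mathcal A_{t+1}$ for each selection.

Likewise, $\sum\Phi_c^*\Phi_c\le Ck^3\sum\tilde U_v^*U_b^*(A^*A)_{vv'}U_b\tilde U_{v'}$. This kernel also has length at most $k$, and the same argument applies. Averaging over the conditioned variables proves (6).

*Step 3: taking roots.* By density it suffices to treat countably many fixed kernels $a$ with smooth coefficients. Let $a$ have length at most $j_0$, where $j_0\ge1$, and put $\ell=\lfloor k/(2j_0)\rfloor$. Freeze $(a^*a)^\ell$ and divide it by its cut norm plus $e^{-k^2}$. The result lies in $\mathcal A_0$. Markov's inequality at level $k^{-2}$, Lemma 1 and the Borel–Cantelli lemma give, almost surely for large $k$,

$$\|\Pi\pi(a^*a)^\ell\Pi\|\le e^{o(k)}\big(\|a\|_*^{2\ell}+e^{-k^2}\big).$$

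Jensen's inequality for the spectral measure yields $\|\Pi\pi(a^*a)\Pi\|\le\|a\|_*^2+o(1)$.

The operator $\pi(a^*a)$ is bounded on $H^{\pm\alpha/2}$. So its block between dyadic frequency ranges $i$ and $j$ has norm at most $C2^{-\alpha|i-j|/2}$. Group these ranges into runs of length $M$, and average the block diagonal part over the $M$ offsets. The result is within $C/M$ of $\pi(a^*a)$. Every sufficiently high run lies in some $[\nu_k,\nu_{k+2}]$. Letting $M\to\infty$ proves the lemma. □

**Lemma 4.** Let $g$ be a $C^{1+\alpha}$ circle diffeomorphism with unitary $U$, let $b\in C^1$, and let $0<\beta<1$. Then

$$f\mapsto|D|^\beta(b\cdot f\circ g)-b|g'|^{\beta-1/2}U|D|^\beta f$$

is compact from $H^\beta$ to $L^2$. For $b=1$, increasing $g\in C^\beta$ and integer $\beta\ge0$, the same holds with $D^\beta$.

**Proof.** Use $|D|^\beta f(x)=c\int_{\mathbb R}\{f(x)-f(y)\}|x-y|^{-1-\beta}dy$. The commutator with $b$ has an integrable kernel, so it is bounded on $L^2$. After a change of variables, the remaining difference is at most

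$$C\int|f(g(x))-f(g(y))|\,\frac{\min(1,|x-y|^\alpha)}{|x-y|^{1+\beta}}\,dy .$$

By Minkowski's inequality its $L^2$ norm is at most $C\|f\|_{\beta'}$ for $\max(0,\beta-\alpha)<\beta'<\beta$. This gives compactness. The integer case is the chain rule. □

**Lemma 5.** Let $X$ be a continuous Gaussian process on a compact interval $J$, whose Cameron–Martin space contains all smooth functions supported inside $J$. Let $\mathcal N$ be a fixed finite-dimensional space of pairs $(A,B)$ of continuous functions on $\mathbb R$ and $J$. Almost surely, every pair in $\mathcal N$ with $A\circ X=B$ has $B$ constant.

**Proof.** Take a dense sequence $(t_j)$ in $J$. The subspaces $\mathcal N_j$ on which the equation holds at $t_1,\dots,t_j$ decrease, and eventually equal the solution space. Given $X(t_1),\dots,X(t_j)$, the space $\mathcal N_j$ is fixed. Taking a basis, it suffices to treat one fixed pair under this conditional law.

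Let $J'$ be an interior closed rational interval avoiding $t_1,\dots,t_j$. Write $X=X^\circ+\xi\varphi$, where the bump $\varphi$ equals one on $J'$ and vanishes at those points, and $\xi$ is an independent nondegenerate Gaussian variable. Given $X^\circ$, let $\Xi$ be the set of $\xi$ for which the equation holds.

For $\xi,\xi'\in\Xi$ we have $A(y+\xi)=A(y+\xi')$ on $X^\circ(J')$. Unless $\xi$ is one of the countably many isolated points of $\Xi$, the function $A$ has arbitrarily small periods on $X(J')$, and so is constant there. Thus $B$ is constant on every such $J'$, and hence on $J$. □

In the cyclic design with a set $S$ of $n$ covariates, consider $n$ time circles and $n$ covariate circles. A *step* applies $X_{il}$ from time circle $i$ to covariate circle $l$, or its inverse. There are $n$ steps from each point.

**Lemma 6.** If $n\ge3$, then almost surely there is $k$ with the following property. Start anywhere, forbid one first step, and make $2k$ uniformly chosen steps without backtracking. The derivative $J$ of the composed map satisfies $\mathbb E\log J\le-1$.

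**Proof.** We use the invariance principle ([16], Theorem B) in the following form. Let $\theta$ be a one-sided stationary finite-state Markov shift, and let $g_\omega$ be a $C^1$ circle diffeomorphism depending on the first two symbols. Suppose a probability measure over the shift, with fibres $\nu_\omega$, is invariant under $(\omega,x)\mapsto(\theta\omega,g_\omega x)$. If its fibre Lyapunov exponent is nonnegative almost everywhere, then $(g_\omega)_*\nu_\omega=\nu_{\theta\omega}$ almost everywhere.

First allow backtracking. Let $P$ be the transition operator and $\phi$ the mean log-derivative of one step. Suppose an ergodic stationary measure has $\int\phi\ge0$. By the principle, its conditional measures on the circles satisfy $(X_{il})_*\nu_i=\nu_l$ for all $i,l$.

The words returning to one circle then form a nonabelian free group preserving orientation and a probability measure. Rotation number is a homomorphism on such a group. Elements of its commutator subgroup therefore have fixed points, and so fix the support of the measure pointwise. This contradicts Lemma 1.

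So $\int\phi<0$ for every stationary measure. By compactness, $m^{-1}\sum_{j<m}P^j\phi\le-c$ everywhere for some $m$. This function equals $\phi+Pu-u$, with $u=m^{-1}\sum_{j<m}(m-1-j)P^j\phi$.

Give each step the weight $\vartheta=\log(\text{derivative})+u(\text{end})-u(\text{start})$. Reversal changes its sign, and the weights out of each point sum to at most $-c$. Without backtracking we therefore have

$$\mathbb E\vartheta_{j+1}\le(\mathbb E\vartheta_j-c)/(n-1).$$

Since $n\ge3$, the sums $\sum_{j\le2k}\mathbb E\vartheta_j$ tend to $-\infty$ uniformly. They differ from $\mathbb E\log J$ by at most $2\sup|u|$. □

**Proof of Theorem 1.** Fix the set $S$ of unrestricted components, with $|S|\le s$. We may assume it is nonempty, since a $0$-rich design is $1$-rich.

*Step 1: reduction to circle maps.* Consider the interval design. By compactness there are $\epsilon>0$ and finitely many disjoint closed rational subject-time intervals $I_\iota$ with the following properties. No velocity vanishes on them. An open set $O$, with closure inside their interiors, contains for every $l$ and $x$ at least $\kappa=\max(s+1,3)$ passes whose other covariates lie in $(\epsilon,1-\epsilon)$. Call such passes in $O$ *good*.

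Let $E$ be the part of $\bigcup I_\iota$ where all covariates lie in $[0,1]$, with isolated points removed. Choose smooth functions with values in $[0,1]$ as follows:

- $\omega$ is supported inside the $I_\iota$ and equals one on $O$;
- $\chi$ is supported in $(0,1)$ and equals one on $[\epsilon,1-\epsilon]$;
- $\rho$ vanishes on $\operatorname{supp}\chi$ and equals one outside $(0,1)$.

Write $X_l$ for covariate $l$ as a function of subject and time. We extend each $X_l|_{I_\iota}$ to a long circle by

$$g_{\iota l}(t)=\pm t+\theta_\iota(t)\{X_l(t)\mp t\}+\theta^\circ_\iota(t)Z_{\iota l}(t).$$

The smooth cutoffs $\theta_\iota$ have disjoint supports in subject-time and equal one near $I_\iota$. The smooth function $\theta_\iota^\circ$ vanishes exactly on $I_\iota$, and $Z$ is an independent periodic process satisfying (A1).

The extended family satisfies (A1). Given $X$, with the correct signs, it consists of diffeomorphisms with positive probability, because $Z$ has full support. Only countably many choices of intervals, signs and circle lengths are needed. By Fubini's theorem, almost every design has an extension satisfying Lemmas 1 and 3.

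In the cyclic design take $g_{il}=X_{il}$, $\omega=\chi=1$, $\rho=0$ and $\kappa=n$. All passes are good.

Put $\tau=\beta-1/2$ and $b_{\iota l}=\omega\prod_{l'\ne l}\chi(X_{l'})$ on $I_\iota$, extended by zero. Then

$$\omega\prod_{l=1}^d\chi(X_l)\sum_{l\in S}f_l(X_l)=\sum_{l\in S}b_{\iota l}\,(\chi f_l)\circ g_{\iota l}. \tag{7}$$

Let $T$ be the matrix of kernels with entries $b_{\iota l}|g_{\iota l}'|^\tau U_{\iota l}$, $l\in S$. By Lemma 4, applying $|D|^\beta$ to (7) gives $\pi(T)(|D|^\beta\chi f_l)_{l\in S}$, up to a compact operator.

*Step 2: the inequality on the tree.* We show that for every sufficiently small $\tau>0$ there is $c>0$ with

$$\|T[x]h\|^2+\|\rho h\|^2\ge c\|h\|^2\quad\text{for all }x,h, \tag{8}$$

even if any one row of $T[x]$ is omitted.

Call rows *observations* and columns *values*. Observation $(\iota,u)$ is joined to value $(l,ug_{\iota l})$. This graph is a forest, because a nonbacktracking walk spells a reduced word. Since $T[x]$ is bounded, it suffices to treat $h$ supported on values located in $\mathcal X$.

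Root each tree at an observation, using the omitted one in its tree. Each value located in $\mathcal X$ has $\kappa-1$ good passes among its children. Solve each of these rows for that value, and average. This gives

$$h=A\,T[x]h+Bh,$$

where $A$ and $B$ are uniformly bounded and $A$ does not use the roots. Distinct rows of $B^k$ have disjoint supports. A row has $\{(\kappa-1)(|S|-1)\}^k$ entries, each of modulus at most $(\kappa-1)^{-k}J^\tau$, where $J$ is the absolute derivative along the corresponding path. Hence

$$\|B^k\|^2\le\Big(\frac{|S|-1}{\kappa-1}\Big)^k\sup\mathbb EJ^{2\tau}. \tag{9}$$

If $\kappa>|S|$, this is below one for $k=1$ and small $|\tau|$. Otherwise the design is cyclic with $n=|S|\ge3$. Lemma 6 then gives $\mathbb EJ^{2\tau}\le1-2\tau+C\tau^2<1$ for small $\tau>0$. In both cases $I-B$ has a uniformly bounded inverse, which proves (8).

*Step 3: finite-dimensional kernels.* Apply Lemma 3 to (8). The map $f\mapsto\rho|D|^\beta\chi f$ is compact by Lemma 4. Intercepts and the spaces $V_l$ are finite dimensional. So (7) gives

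$$\sum_l\|\chi f_l\|_\beta\le C\|F\|_{H^\beta(E)}+\|\mathcal K(\mu,f)\|$$

with $\mathcal K$ compact. Near any value in $\mathcal X$, a good pass expresses $f_l$ through $F$, an intercept and the other $\chi f_{l'}$. We may therefore remove $\chi$ on the left. Thus $(\mu,f)\mapsto F|_E$ has closed range and a finite-dimensional kernel.

We also need this after deleting a short time interval. For a large integer $R$, call a time *exceptional* if a nontrivial word of length at most $2R+2$ fixes it. Around a nonexceptional time, multiply $\omega$ by a smooth cutoff that vanishes near that time and equals one outside a very short interval. The modified rows of $T[x]$ are then more than $2R+2$ apart.

Cut each rooted tree at depths in one residue class modulo $R$. Each piece is adjacent to at most one modified row, so (8) holds for vectors supported on it. Averaging the block diagonal parts over residue classes recovers the modified quadratic form up to $O(1/R)$. Hence (8) holds for it with $c/2$, if $R$ is large.

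Each value has good passes outside the short interval, so $\chi$ can again be removed. Thus each nonexceptional time interior to $E$ lies inside a rational interval $J$ for which the space $\mathcal N_J$ of solutions of $F=0$ on $E\setminus J$ is finite dimensional.

*Step 4: the kernel is trivial.* We may take $\beta$ rational, since kernels decrease with $\beta$. Fix one of the countably many choices of the intervals, $\beta$, $J$ and $l$. Condition on all trajectories except $X_l$ inside $J$. This determines $\mathcal N_J$, and the conditional Cameron–Martin space contains all smooth functions supported inside $J$.

When $\mathcal N_J$ is finite dimensional, apply Lemma 5 to the pairs

$$A=f_l,\qquad B=-\mu_i-\sum_{l'\ne l}f_{l'}\circ X_{l'} .$$

They are continuous because $\beta>1/2$; in the interval design we extend the components by constants. Almost surely, then, $F=0$ on $E$ forces every $f_l\circ X_l$ to be locally constant at every nonexceptional interior time.

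Suppose some $f_l$ is not locally constant at an interior value. All good passes through that value are exceptional, and there are at least three. At each one, $F=0$ forces another component to be not locally constant. Continuing from one such time $e$, we find at least $2^j$ words $u$ of length $2j$ with $eu$ exceptional.

For each of them, some $uwu^{-1}$ with $0<|w|\le2R+2$ fixes $e$. The stabilizer of $e$ is cyclic, so all these $u$ lie within $2R+2$ of one axis. There are only $O(j)$ such words, a contradiction.

So every $f_l$ is constant, hence zero. The intercepts of subjects occurring in $E$ vanish too. Closed range now gives (3). □

In the cyclic design, define

$$\mathsf Af=\Big(\sum_{l\in S}f_l\circ X_{il}\Big)_{i\le n},\qquad\mathsf A^\dagger h=\Big(\sum_ih_i\circ X_{il}^{-1}\Big)_{l\in S}.$$

The proof above also applies to $\mathsf A^\dagger$ when $|S|>n\ge2$. Steps 2 and 3 are unchanged with the maps inverted. In Step 4, the deleted interval $J$ lies on covariate circle $l$, and we resample $X_{il}$ on a rational time interval mapped inside $J$. Lemma 5 applies with $B=h_i$ and with $A$ equal to a constant minus $\sum_{i'\ne i}h_{i'}\circ X_{i'l}^{-1}$. The case $n=1$ is immediate. Thus, almost surely,

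$$|S|>n,\quad h\in(H^\beta)^n\text{ for some }\beta>\tfrac12,\quad\mathsf A^\dagger h\text{ constant}\ \Longrightarrow\ h\text{ constant}. \tag{10}$$

**Lemma 7.** Let $\mathsf R=\mathsf A^\dagger\mathsf A$ if $|S|<n$, and $\mathsf R=\mathsf A\mathsf A^\dagger$ if $|S|>n$. There is $c_0=c_0(n,d)>0$ such that almost surely $\mathsf R$ is Fredholm of index zero on $H^\beta$, for every $\beta$ covered by Lemma 4 with $|\beta-1/2|\Delta\le c_0$. Its kernel, and the annihilator of its range, are the same for all these $\beta$.

**Proof.** Write $T_\tau$ for $T$. By Lemma 4, after identifying $H^\beta$ with $L^2$, the operators $\mathsf A$ and $\mathsf A^\dagger$ are compact perturbations of $\pi(T_\tau)$ and $\pi(T_{-\tau})^*$. At $\tau=0$, (9) and Lemma 3 bound the relevant product below by $c(n,d)>0$, modulo compact operators. For small $|\tau|\Delta$, it follows that $\mathsf R$ is an invertible operator plus a compact one.

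As $\beta$ increases, the kernel decreases and the annihilator increases. Their dimensions are equal, so both are constant. □

**Proof of Theorem 2.** Take $V_l=\mathcal L+\mathbb Rm_l$. Let $\|\cdot\|_N$ be the empirical norm in (2). We use two standard approximation facts [20]. There are $m_l^*\in\mathcal G_K$, equal to $m_l$ when $m_l\in\mathcal L$, with

$$\sup|m_l^*-m_l|\le CK^{-r},\qquad\|m_l^*-m_l\|_1\le CK^{1-r}.$$

Also $\|f\|_\gamma\le CK^{\gamma-\beta}\|f\|_\beta$ on $\mathcal G_K$ for $0\le\beta\le\gamma\le1$.

Let $h$ have at most $s$ components in $\mathcal G_K$ and the others in $V_l$. Let $H$ be its mean function, with any intercepts. By (3) and interpolation on $E$,

$$\|h\|_\beta\le C\|H\|_0+C\|H\|_0^{1-\beta}\|H'\|_0^\beta,\qquad\|H'\|_0\le CK^{1-\beta}\|h\|_\beta .$$

So $\|h\|_\beta\le CK^\beta\|H\|_0$ and $\|H'\|_0\le CK\|H\|_0$. Also $\|H\|_0\le C\|H\|_N+CN^{-1}\|H'\|_0$ and $K=o(N)$. For large $N$ we obtain

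$$\|H\|_0\le C\|H\|_N,\qquad\|h\|_\gamma\le CK^\gamma\|H\|_N\quad(1/2<\gamma\le1). \tag{11}$$

Let $F_0$ be the true mean and $\tilde F$ the oracle fit. By (A3), the projection of the errors onto any design-measurable space of dimension $O(K)$ has empirical norm $O_p(\sqrt{K/N})=O_p(K^{-r})$. Hence $\|\tilde F-F_0\|_N=O_p(K^{-r})$, and (11) gives the rates in b) for the oracle. In particular, its components have the correct types with probability tending to one.

The residual $Y-\tilde F$ is orthogonal to the oracle space. Its projection onto the full sieve space has norm $O_p(K^{-r})$.

The penalty $p_\lambda(t)$ is at least $\lambda t/2$ for $t\le a\lambda$, and equals $c_1=(a+1)\lambda^2/2$ beyond. The maximum of $p_{\lambda_2}$ is $(d+1)c_1$. Let $S_0$ be the true nonlinear set and $d_0$ the number of nonzero components. The oracle's penalty is at most $P_0=\{(d+1)|S_0|+d_0\}c_1$.

Take any candidate $f$, with fit $F$, whose criterion is no larger than the oracle's. Then

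$$\|F-\tilde F\|_N^2+\mathrm{pen}(f)-P_0\le2\langle Y-\tilde F,F-\tilde F\rangle_N\le\tfrac12\|F-\tilde F\|_N^2+O_p(K^{-2r}). \tag{12}$$

The following conclusions hold simultaneously for all such candidates, with probability tending to one.

First, $\|F-F_0\|_N=O_p(\lambda)$. The set $S=\{l:\|\mathcal Df_l\|_0\ge a\lambda_2\}$ has at most $|S_0|$ elements, since otherwise $\mathrm{pen}(f)\ge P_0+c_1$.

For $l\notin S$, the function $f_l$ is uniformly within $C\|\mathcal Df_l\|_0=O(\lambda)$ of its projection $\bar f_l$ onto $\mathcal L$. Apply (11) with $h_l=f_l-m_l^*$ on $S$ and $h_l=\bar f_l-m_l$ elsewhere. This gives $\|f_l-m_l\|_0=O_p(K\lambda)=o_p(1)$ for all $l$.

A nonlinear $m_l$ has positive distance from $\mathcal L$, so $S=S_0$. Likewise $\|f_l\|_0\ge a\lambda$ whenever $m_l\ne0$. These terms already contribute $P_0$ to the penalty. By (12), no other term reaches its maximum. Hence

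$$\mathrm{pen}(f)-P_0\ge\frac{\lambda t}2,\qquad t=\sum_{l\notin S_0}\|\mathcal Df_l\|_0+\sum_{l:m_l=0}\|f_l\|_0 .$$

The difference $F-\tilde F$ is an element of the oracle space plus a sieve function bounded by $Ct$. The first inequality in (12) now gives

$$\|F-\tilde F\|_N^2+\lambda t/2\le O_p(K^{-r})\,t .$$

So $t=0$ and $\|F-\tilde F\|_N=0$. By (11), $f$ is the oracle estimator. This proves a) and b).

For a $\min(2s,d)$-rich design, take $V_l=\mathcal L$ and use $h_l=f_l-m_l^*$ on $S\cup S_0$. The null set then does not involve $(m_l)$.

For c), apply Lemma 7 to $S_0$ with $\beta=0$ and $\beta=1$. The mean map, with $f_l\in L^2$ on $S_0$ and $f_l\in\mathcal L$ elsewhere, has closed range. An element of its kernel has $\mathsf R(f_l)_{l\in S_0}\in H^1$. Equality of the kernels and annihilators then gives $f_l\in H^1$, so $f=0$ by Theorem 1. Thus (3) holds for these components with $\beta=0$, and the first inequality in (11) gives c). □

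**Proof of Theorem 3.** The range of the stated map contains that of $\mathsf R=\mathsf A\mathsf A^\dagger$. By Lemma 7 it is closed and has finite codimension.

Let $(\phi_i)$ annihilate it. By Lemma 7, $\phi_i\in H^{-\beta_1}$ for some $\beta_1<1/2$. Each $\phi_i$ annihilates constants, so $\phi_i=h_i'$ with $h_i\in H^{1-\beta_1}$. For $l\in S$ and smooth $f$,

$$0=\sum_i\int h_i\,(f\circ X_{il})'=\int(\mathsf A^\dagger h)_l\,f' .$$

Thus $\mathsf A^\dagger h$ is constant. By (10), $h$ is constant and $\phi=0$. The map is onto.

For the kernel, root a tree of $T[x]$ at a value. At a value reached through $j$ observations, along a path with derivative $J$, put

$$h=\{-1/(|S|-1)\}^jJ^{-\tau}.$$

Then $T[x]h=0$. The squared norm of level $j\ge1$ is at most

$$C\Big(\frac{n-1}{|S|-1}\Big)^{j-1}e^{4j\tau\Delta}.$$

After decreasing $c_0$, this decays geometrically, uniformly in $x$. So for any $\epsilon>0$, truncation at a fixed depth gives $\|T[x]h\|\le\epsilon\|h\|$.

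Stabilizers are cyclic. By moving along an orbit away from the axis, we can choose $x$ so that the points $xu$ are distinct for all words up to any prescribed length. Let $\varphi$ be a normalized bump shrinking to $x$, and put $u_l=\sum_wh(l,w)U_w^*\varphi$. These vectors tend weakly to zero, eventually have norm $\|h\|$, and satisfy $\|\pi(T)u\|\to\|T[x]h\|$.

Since $\epsilon$ is arbitrary, no compact perturbation of $\pi(T)$ has both closed range and a finite-dimensional kernel. By Lemma 4 this applies to $\mathsf A$. Its range is closed, so its kernel is infinite dimensional. □
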